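# Sharp PAC Bounds and the Exact High-Dimensional Size of SPS Ellipsoids for Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) ellipsoidal outer approximation (EOA) gives finite-sample confidence ellipsoids for ridge regression under independent, symmetric noise. The available probably approximately correct (PAC) bound on their size needs at least order $d\ln d$ samples for $d$ parameters, and its constant is not sharp. We prove a smaller bound, which remains finite down to $n=(2+o(1))d$ samples if the hat matrix has nearly equal diagonal entries and small off-diagonal entries. For such regressors and light regularization, the squared radius exceeds that of the ideal Gaussian ellipsoid by the asymptotic factor $(1-\sqrt{d/(n-d)})^{-2}$. We show that no choice of regressors gives a smaller factor. We also determine the exact limiting radius when the regularization is as strong as the excitation.

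## 1. Introduction

An identified model is useful for robust design only if its uncertainty is known. High-order models, such as long impulse responses, are often fitted by ridge regression to records only a few times longer than the parameter vector. Asymptotics with a fixed number of parameters say little about this situation.

The SPS method of Csáji, Campi and Weyer (2015) builds confidence regions with exact coverage at every sample size and encloses them in computable ellipsoids. Weyer, Campi and Csáji (2017) studied these regions asymptotically in fixed dimension, and Carè (2022) characterized their boundedness. Szentpéteri and Csáji proved PAC bounds for the size of the regions (2025a), of the least-squares ellipsoids (2025b), and of the ridge regression ellipsoids, called RR-SPS EOA (2026). We improve the last of these results.

The existing analysis reduces the radius to the norm of a random matrix, which it bounds by matrix concentration. Both steps are lossy. The radius depends on the whole spectrum of this matrix, and matrix concentration costs a factor $\ln d$ that many regressors do not require.

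The relevant spectral law is that of Wachter (1980). Haikin, Zamir and Gavish (2017) observed it numerically for deterministic frames, and Kunisky (2023) proved convergence to it for incoherent frames. We also need to exclude outlying eigenvalues, allowing unequal leverages and a ridge term, and we prove an auxiliary lemma for this purpose. The principle that small entries remove logarithmic factors goes back to Bourgain and Tzafriri; see Tropp (2008). The lemma borrows rank-one resolvent updates from Batson, Spielman and Srivastava (2012), the martingale view of random elimination from Kyng and Sachdeva (2016), and its centering from the coherent potential approximation (Soven, 1967).

The contributions are as follows.

1. We prove a PAC bound that improves the earlier one under weaker assumptions, and that covers sample sizes proportional to $d$ when cross-leverages are small (Theorem 1).
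2. We prove a lower bound for *every* sequence of regressors. Under light regularization, it shows that our leading constant and the threshold $n=2d$ are exact (Theorem 5).
3. For non-negligible regularization, we find the limiting radius as a function of the regularization, the excitation spectrum and the true parameter (Theorem 6).

*Notations:* $[n]=\{1,\dots,n\}$. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ denote the Euclidean or operator norm, the Frobenius norm and the $\ell_p$ norm. We abbreviate "with probability" to w.p.

## 2. Problem setting

We observe $Y_t=\varphi_t^T\theta^*+W_t$ for $t\in[n]$, with deterministic $\varphi_t\in\mathbb R^d$. Stack the $\varphi_t^T$, $Y_t$ and $W_t$ into $\tilde\Phi$, $\tilde y$ and $\tilde w$. For $\lambda\ge0$, let
$$\Phi=\begin{bmatrix}\tilde\Phi\\ \sqrt\lambda I\end{bmatrix},\qquad y=\begin{bmatrix}\tilde y\\0\end{bmatrix},\qquad w=\begin{bmatrix}\tilde w\\-\sqrt\lambda\theta^*\end{bmatrix}.$$
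With $\tilde R=\tilde\Phi^T\tilde\Phi$ and $R=\tilde R+\lambda I$, the ridge estimate is $\hat\theta=R^{-1}\Phi^Ty$.

### 2.1 Assumptions

**Assumption 1.** The $W_t$ are independent and symmetric about zero, and $\mathbb Ee^{xW_t}\le e^{\sigma^2x^2/2}$ for all real $x$.

**Assumption 2.** $\tilde R$ is invertible.

**Assumption 3.** $\|\theta^*\|\le\ell$.

Szentpéteri and Csáji (2026) also require nonatomic noise, and that any $d$ regressors span $\mathbb R^d$. We need neither condition.

Let $U=\tilde\Phi\tilde R^{-1/2}$ have rows $u_t^T$, and let $P=UU^T$ be the hat matrix. Define
$$h_t=P_{tt},\qquad h=\max_th_t,\qquad \nu=\max_{s\ne t}|P_{st}|,\qquad \beta=\frac{\lambda}{\lambda_{\min}(\tilde R)}.$$
The largest leverage satisfies $h\ge d/n$, and the coherence assumption of the earlier paper is an upper bound on $h$. The largest *cross-leverage* $\nu$ is at most $h$, and can tend to zero while $h$ stays constant.

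## 3. The ridge regression SPS algorithm

We recall the construction of Szentpéteri and Csáji (2026). Fix integers $m>q>0$. For $i\in[m-1]$, let $D_i=\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n},I_d)$, where the $\alpha_{i,t}$ are independent uniform signs, independent of the noise. Put
$$K_i=R^{-1/2}\Phi^TD_i\Phi R^{-1/2},\qquad b_i=R^{-1/2}\Phi^TD_i(y-\Phi\hat\theta).$$
In this notation, their semidefinite program is
$$\gamma_i^*=\inf\left\{\gamma:\ \xi\ge0,\ \begin{bmatrix}\xi(I-K_i^2)-I&\xi K_ib_i/\sqrt n\\ \xi b_i^TK_i/\sqrt n&\gamma-\xi\|b_i\|^2/n\end{bmatrix}\succeq0\right\},\tag{1}$$
with $\inf\emptyset=\infty$. Let $r$ be the $q$th largest of the $\gamma_i^*$. The ellipsoid
$$\mathcal O_n=\{\theta:\ \tfrac1n(\theta-\hat\theta)^TR(\theta-\hat\theta)\le r\}$$
contains $\theta^*$ w.p. at least $1-q/m$. As in the earlier paper, we measure its size by $r$.

## 4. Sample complexity of RR-SPS EOA

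For $\delta\in(0,1)$, let $\delta_0=\delta/(m-q)$, $L_0=\ln(6/\delta_0)$, $L=\ln(64n^2/\delta_0)$ and
$$E(k)=\sigma\sqrt{2L_0}+\ell\sqrt{\frac{2\beta\lambda}{1-k+2\beta}}.$$

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold under Assumptions 1–3.*

*(i) Suppose $k=\sqrt{2h\ln(4d/\delta_0)}<1$, and let $k'=\min\{k,\sqrt h(1+\sqrt{2L_0/d})\}$. Then, w.p. at least $1-\delta$,*
$$\sqrt{nr}\le\sqrt{\frac{1+k+2\beta}{1-k}}\left(\frac{1+k'+2\beta}{1+k+2\beta}\,\sigma\sqrt d+E(k)\right).\tag{2}$$

*(ii) Suppose $\bar h=h+\nu^cL<1/2$, and let $\omega=\sqrt{\bar h/(1-\bar h)}$ and $k=2\sqrt{\bar h(1-\bar h)}$. Then, w.p. at least $1-\delta$,*
$$\sqrt{nr}\le\sqrt{1+2\beta}\left[\Big(1+\frac{\omega\beta}{1+2\beta}\Big)\frac{\sigma\sqrt d}{1-\omega}+\frac{4E(k)}{(1-k)^4}\right].\tag{3}$$

With $k$ as in (i), $x=\ln(4/\delta_0)$ and the best coherence constant, the bound of Szentpéteri and Csáji (2026) reads
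$$nr\le\frac{1+k+2\beta}{1-k}\Big[2\sigma^2\big(d+8\max\{d\sqrt x,x\}\big)+2\lambda\ell^2d\Big].\tag{4}$$
Their statement switches between the two branches of the maximum at $x=(nd)^2$. We have moved the switch to $x=d^2$, which is what the underlying subexponential inequality gives. The wider range cannot hold: for $d=1$, $\varphi_t=1$, $m=2$ and Gaussian noise, $nr/\sigma^2$ tends in law to a chi-squared variable, whose quantiles grow linearly in $x$.

Part (i) implies (4), because $k'\le k$, $L_0\le1.3x$, and the second term of $E(k)$ is at most $\ell\sqrt\lambda$.

Part (ii) is the main improvement. The earlier condition $h\ln(4d/\delta_0)<1/2$ forces $n>2d\ln(4d/\delta_0)$. In the new condition, the logarithm multiplies only a power of the cross-leverage. If $h$ and $d/n$ have a common limit in $(0,1/2)$, $\nu^c\ln n\to0$, $\beta\to0$ and $\beta\lambda\ell^2=o(d)$, then (3) gives, w.p. tending to one,
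$$r\le(1+o(1))\,\frac{\sigma^2d}{n}\left(1-\sqrt{\frac d{n-d}}\right)^{-2}.\tag{5}$$
Our value of $c$ is small and not optimized, so part (ii) is informative only for very large problems.

**Proof.** Since $r\le\max_{i\le m-q}\gamma_i^*$, it suffices to bound one $\gamma_i^*$ with failure probability $\delta_0$. We drop the index $i$ and write
$$\tilde K=\sum_t\alpha_tu_tu_t^T,\qquad f_s(x)=\frac{s^2(1-x^2)}{(1-s^2)(s^2-x^2)}=\frac{s^2}{1-s^2}+\frac s2\Big(\frac1{s-x}+\frac1{s+x}\Big).$$
Both $K$ and $\tilde K$ have norm at most one. We use two lemmas, proved in Sections 4.1 and 4.2.

**Lemma 2.** *(a) If $\|K\|=1$, then $\gamma^*=\infty$. Otherwise, with $\eta=(I-K^2)^{-1/2}b$,*
$$n\gamma^*=\max_{\|v\|\le\|\eta\|}\|(I-K^2)^{-1/2}(K\eta+v)\|^2=\inf_{\|K\|<s<1}\eta^Tf_s(K)\eta.\tag{6}$$
*The second equality holds for every vector $\eta$ and every symmetric $K$ with $\|K\|<1$.*

*(b) The ordered eigenvalues of $K$ and $\tilde K$ satisfy $\tilde k_j\le k_j\le(\tilde k_j+\beta)/(1+\beta)$.*

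*(c) Let $\|K\|<1$ and $C=(I-K)^{1/2}(I+K)^{-1/2}$. Then $\eta=V\tilde w+\eta^*$, where $V$ is determined by the signs and*
$$VV^T=I-\lambda CR^{-1}C,\qquad \eta^*=-\lambda CR^{-1/2}\theta^*.$$
*If $\|\tilde K\|\le k<1$, then $\|\eta^*\|^2\le2\beta\lambda\ell^2/(1-k+2\beta)$.*

**Lemma 3.** *In the setting of (ii), let $a\in[\bar h,\omega]$ and $s=\bar h/a+(1-\bar h)a$. There is an event $\mathcal E$ of probability at least $1-4ne^{-L}$ on which $\tilde K\prec sI$, and*
$$\mathbb E\big[(sI-\tilde K)^{-1}\mathbf 1_{\mathcal E}\big]\preceq(s-a)^{-1}I.$$

We also use three standard inequalities. First, if $\mathbb Ee^{v^TX}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then for each fixed matrix $A$, w.p. at least $1-e^{-x}$,
$$\|AX\|\le\sigma\big(\|A\|_F+\sqrt{2x}\,\|A\|\big)\tag{7}$$
(Hsu, Kakade and Zhang, 2012). Second, $\mathbb P(\|\tilde K\|\ge k)\le2de^{-k^2/(2h)}$ (Tropp, 2012), as in the earlier paper. Third, flipping $\alpha_t$ moves all eigenvalues of $\tilde K$ in the same direction, by $2h_t$ in total. So for a $1$-Lipschitz $\psi$, McDiarmid's inequality gives, w.p. at least $1-e^{-x}$,
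$$\operatorname{tr}\psi(\tilde K)\le\mathbb E\operatorname{tr}\psi(\tilde K)+\sqrt{2hdx}.\tag{8}$$

Suppose $\|\tilde K\|\le k<1$. Work in an eigenbasis of $K$ and put $\hat K=\operatorname{diag}(|\tilde k_j|)$. By Lemma 2(b),
$$|k_j|\le(|\tilde k_j|+\beta)/(1+\beta).\tag{9}$$
By Lemma 2(c) and (7), each matrix $A$ determined by the signs satisfies, with conditional probability at least $1-\delta_0/6$,
$$\|A\eta\|\le\sigma\|A\|_F+\|A\|E(k).\tag{10}$$

*Part (i).* We have $\|\tilde K\|\le k$ w.p. at least $1-\delta_0/2$. Moreover, $\|\tilde K\|_F^2=\sum_{s,t}\alpha_s\alpha_tP_{st}^2$. The positive semidefinite matrix $(P_{st}^2)$ has trace at most $hd$ and row sums at most $h$. Hence (7) gives $\|\tilde K\|_F\le k'\sqrt d$ outside a further event of probability $\delta_0/6$. From (6) and (9),
$$\sqrt{n\gamma^*}\le\frac{\|\eta\|+\|K\eta\|}{\sqrt{1-\|K\|^2}}\le\frac{(1+2\beta)\|\eta\|+\|\hat K\eta\|}{\sqrt{(1-k)(1+k+2\beta)}}.$$
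Applying (10) with $A=I$ and $A=\hat K$ proves (2).

*Part (ii).* Note that $k=2\omega/(1+\omega^2)$. Choose $s>0$ with
$$s^2=\frac k{2-k}=\frac\omega{1-\omega+\omega^2}.$$
Then $s^2-k^2=s^2(1-k)^2$, so on $[-k,k]$ we have $f_s\le2(1-k)^{-2}$ and $|f_s'|\le4(1-k)^{-4}$.

In Lemma 3, the choice $a=\omega$ gives the level $k$, and $a=\omega s\ge\omega^2\ge\bar h$ gives the level $s$. Apply both choices to $\tilde K$ and to $-\tilde K$. The four events hold together w.p. at least $1-\delta_0/(4n)$, and then $\|\tilde K\|\le k$. Since
$$\frac{s^2}{1-s^2}+\frac s{s-\omega s}=\frac1{(1-\omega)^2},$$
the function $\psi(x)=f_s(\min\{|x|,k\})$ satisfies
$$\mathbb E\operatorname{tr}\psi(\tilde K)\le d(1-\omega)^{-2}+(1-k)^{-2}.$$
By (8), outside a further event of probability $\delta_0/6$,
$$\operatorname{tr}f_s(\hat K)\le d(1-\omega)^{-2}+5(1-k)^{-4}\sqrt{dL_0}.$$
Now (10), with $A=f_s(\hat K)^{1/2}$ and $A=I$, gives
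$$\sqrt{\eta^Tf_s(\hat K)\eta}\le\frac{\sigma\sqrt d}{1-\omega}+\frac{4E(k)}{(1-k)^4},\qquad\|\eta\|\le\sigma\sqrt d+E(k).\tag{11}$$

It remains to pass from $\hat K$ to $K$. Write $|\tilde k_j|=\tanh a_j$ and $e^{2g}=1+2\beta$. By (9), $|k_j|\le\tanh(a_j+g)$. Therefore the $j$th coordinate of the vector maximized in (6) has modulus at most
$$\cosh g\,\big(|\eta_j|\sinh a_j+|v_j|\cosh a_j\big)+\sinh g\,\big(|\eta_j|\cosh a_j+|v_j|\sinh a_j\big).$$
For the first bracket, use (6) with $\hat K$. For the second, use $e^{a_j}\le(1+\omega)/(1-\omega)$. This yields
$$\sqrt{n\gamma^*}\le\cosh g\,\sqrt{\eta^Tf_s(\hat K)\eta}+\sinh g\,\frac{1+\omega}{1-\omega}\|\eta\|.$$
Inserting (11), $e^g=\sqrt{1+2\beta}$ and $\sinh g=\beta/\sqrt{1+2\beta}$ proves (3). The failure probabilities sum to less than $\delta_0$. ∎

### 4.1 Proof of Lemma 2

(a) Feasibility in (1) requires $\xi(I-K^2)\succeq I$. This is impossible if $\|K\|=1$, and otherwise means $\xi=1/(1-s^2)$ with $\|K\|\le s<1$. For $s>\|K\|$, the Schur complement condition is
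$$n\gamma\ge\xi\|b\|^2+\xi b^TK^2(s^2I-K^2)^{-1}b=\eta^Tf_s(K)\eta.$$
The feasible set is convex, so the endpoint $s=\|K\|$ does not change the infimum.

As in Csáji, Campi and Weyer (2015), (1) is the Lagrange dual of maximizing $\|z\|^2/n$ subject to $\|z\|^2\le\|b-Kz\|^2$. A quadratic problem with one strictly feasible quadratic constraint has no duality gap (Boyd and Vandenberghe, 2004, Appendix B). If $b=0$, both values are zero. The constraint can be written as $\|(I-K^2)^{1/2}z+K\eta\|\le\|\eta\|$, which gives (6). Nothing here depends on how $K$ and $b$ arose.

(b) The $k_j$ are the min–max values of
$$\frac{x^T\Phi^TD\Phi x}{x^TRx}=\frac{\tilde k(x)+\beta(x)}{1+\beta(x)},\qquad \tilde k(x)=\frac{\sum_t\alpha_t(\varphi_t^Tx)^2}{x^T\tilde Rx},\quad \beta(x)=\frac{\lambda\|x\|^2}{x^T\tilde Rx}.$$
This quotient, also used in the earlier paper, lies between $\tilde k(x)$ and $(\tilde k(x)+\beta)/(1+\beta)$. The Courant–Fischer theorem gives the claim.

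(c) Let $O=\Phi R^{-1/2}$. Then $y-\Phi\hat\theta=(I-OO^T)w$, so $b=(DO-OK)^Tw$. The matrix $DO-OK$ has Gram matrix $I-K^2$, and its last $d$ rows are $\sqrt\lambda R^{-1/2}(I-K)$. This gives the decomposition. The bound on $\eta^*$ follows from $C^2\preceq2(I+K)^{-1}$ and $R^{1/2}(I+K)R^{1/2}\succeq(1-k)\tilde R+2\lambda I$. ∎

### 4.2 Proof of Lemma 3

We use the following auxiliary lemma, proved in Section 4.3.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $0<\epsilon\le1/4$, $L\ge\max\{3,\ln n\}$ and $N_0\succ0$. Let $X=UN_0U^T$, and let $Z_0$ be $X$ with its diagonal set to zero. Suppose that*

- *$\|Z_0\|\le1/\epsilon$;*
- *the diagonal entries of $X$ and $Z_0^2$ are at most $1-2\epsilon$;*
- *the off-diagonal entries of $X$ and $Z_0^2$ have modulus at most $(\epsilon/L)^{C_0}$.*

*Then there is a random $N\succ0$, depending on the signs and on auxiliary randomness, with*
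$$\mathbb EN=N_0,\qquad\operatorname{Var}(x^TNx)\le(e/\epsilon)^7\|UN_0x\|_4^4\quad\text{for all }x,\tag{12}$$
*such that, w.p. at least $1-4ne^{-L}$,*
$$N^{-1}=N_0^{-1}-\sum_t\frac{u_tu_t^T}{\alpha_t+x_t}\quad\text{for some }x_t\text{ with }|x_t-X_{tt}|\le\epsilon.\tag{13}$$

Set $c=1/(2C_0+2)$, $\Delta=\nu^cL\in(0,1/2)$, $\epsilon=\Delta^2$ and $N_0=(a/\bar h)I$. We have $a/\bar h\le(\bar h(1-\bar h))^{-1/2}\le1/\Delta$, so $\|Z_0\|\le1/\Delta$. Also $X_{tt}\le a-\Delta$. Since $P^2=P$,
$$(Z_0^2)_{tt}\le\frac{h(1-h)}{\bar h(1-\bar h)}\le1-4\Delta^2,\qquad (Z_0^2)_{it}=(a/\bar h)^2P_{it}(1-h_i-h_t)\quad(i\ne t).$$
The off-diagonal entries of $X$ and $Z_0^2$ thus have modulus at most $\nu/\Delta^2\le(\epsilon/L)^{C_0}$, and Lemma 4 applies.

Let $\mathcal E$ be the event (13), on which $-1<x_t\le a$. For $\alpha=\pm1$, the function $x\mapsto(1-a^2)/(\alpha+x)$ decreases on $(-1,1)$ and equals $\alpha-a$ at $x=a$. Since $(1-a^2)\bar h/a=s-a$,
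$$0\prec(1-a^2)N^{-1}\preceq(s-a)I-\sum_t(\alpha_t-a)u_tu_t^T=sI-\tilde K.$$
Invert, take expectations, and use $N\succ0$ and $\mathbb EN=N_0$. ∎

### 4.3 Proof of Lemma 4

*The process.* We reveal the signs one at a time, in continuous time $\tau\in[0,L]$. Start with $J=[n]$ and $N=N_0$. To *eliminate* $j\in J$, reveal $\alpha_j$, remove $j$ from $J$, and replace $N$ by $N+\alpha_jNu_ju_j^TN$. If $x_j=u_j^TNu_j<1$, this keeps $N$ positive definite and subtracts $u_ju_j^T/(\alpha_j+x_j)$ from $N^{-1}$.

On $J\times J$, define
$$Z_{il}=u_i^TNu_l-X_{ii}\mathbf 1_{i=l},\qquad G=Z^2-e^{-\tau}\operatorname{diag}\big((Z_0^2)_{ii}\big)_{i\in J},$$
and denote their columns by $z_i$ and $g_i$. Index $j$ is eliminated at rate
$$\rho_j=(1+Z_{jj}^2-\|z_j\|^2)^{-1}.$$
The rates depend only on the past, so each newly revealed sign is conditionally uniform.

Put $\Gamma=L/\epsilon\ge12$, $\kappa=\Gamma^{-9}$, $\varrho=\Gamma^{-C_0/4}$, $v_i=(z_i,\kappa g_i)$ and
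$$\vartheta(\tau)=(1-2\epsilon)e^{-\tau}+1/\Gamma,\qquad\phi(\tau)=\int_0^\tau\frac{\vartheta}{1-\vartheta}.$$
Since $\vartheta\le1-\epsilon$ and $\vartheta=-\dot\vartheta+1/\Gamma$, we have $e^{\phi}\le e/\epsilon\le\Gamma$ on $[0,L]$. We freeze the process as soon as one of the following conditions fails:

- (A) $\|g_i\|^2/\vartheta<S:=\Gamma^2e^{16\phi}$ for all $i\in J$;
- (B) $\|v_i\|_4^4<T:=\varrho^4e^{63\phi}$ for all $i\in J$;
- (C) $\|Z\|<\Gamma^{14}$.

Initially, the left sides are at most $\Gamma^2-1$, $2\Gamma^{-2C_0}\le\varrho^4/2$ and $\Gamma$, respectively.

Below, $\lesssim$ hides a factor $\Gamma^{C'}$, where $C'$ is absolute and independent of $C_0$. Condition (B) gives $\|z_i\|_4,\|g_i\|_4\lesssim\varrho$. For large $C_0$, all entries of $Z$ and $G$ therefore have modulus at most $\Gamma^{-2}$. Consequently, before freezing,
$$|x_j-X_{jj}|\le\epsilon,\quad\|z_j\|^2\le\vartheta,\quad\kappa^2\|g_j\|^2\le\vartheta,\quad1\le\rho_j\le(1-\vartheta)^{-1}\le\Gamma.\tag{14}$$

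*The updates.* Eliminating $j$ adds $\alpha_jZ_{ij}z_j$ to $z_i$, adds
$$\Delta_{ij}=\alpha_j\big(Z_{ij}g_j+G_{ij}z_j-2Z_{jj}Z_{ij}z_j\big)-\rho_j^{-1}Z_{ij}z_j$$
to $g_i$, and then deletes row and column $j$. To verify the second formula, expand $\sum_{l\ne j}(Z_{il}+\alpha_jZ_{ij}Z_{jl})(Z_{i'l}+\alpha_jZ_{i'j}Z_{jl})$ for $i,i'\ne j$. Deletion only decreases the norms in (A)–(C), so we ignore it when bounding their increments, also for $j=i$.

The rates were chosen so that $\sum_j\rho_j\mathbb E_{\alpha_j}\Delta_{ij}=-Z^2e_i$. Adding the time derivative between jumps, we see that $g_i$ has drift $-g_i$, while $z_i$ has drift zero. For $p=2,4$,
$$\|\Delta_{ij}\|_p\le|Z_{ij}|(\|g_j\|_p+2\|z_j\|_p)+|G_{ij}|\,\|z_j\|_p.\tag{15}$$

*A deviation bound.* Suppose that a quantity increases by at most $\xi_j(\alpha_j)$ when $j$ is eliminated, where $\sum_j\max_\pm\xi_j(\pm1)^2\le v^2$ for a constant $v$. Let $\mathcal M$ be the compensated sum of these jump bounds. Since $e^x-1-x\le x^2$ for $|x|\le1$, the process $\exp(\mathcal M/v-\Gamma\tau)$ is a supermartingale. By the maximal inequality, w.p. at least $1-e^{-L}$,
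$$\sup_{\tau\le L}\mathcal M\le(\Gamma L+L)v\lesssim v.\tag{16}$$

*Condition (A).* By (14) and (15), $\sum_j\|\Delta_{ij}\|^2\le16\vartheta^2S$. Since $-\dot\vartheta\le\vartheta$, the drift of $\|g_i\|^2/\vartheta$ is at most
$$-\|g_i\|^2/\vartheta+16S\dot\phi\le\dot S.$$
The jump bounds $\xi_j=(2g_i^T\Delta_{ij}+\|\Delta_{ij}\|^2)/\vartheta$ satisfy
$$|\xi_j|\lesssim\varrho\big(|(Gg_i)_j|+|(Zg_i)_j|+|Z_{ij}|+|G_{ij}|\big).$$
By (A) and (C), we may take $v\lesssim\varrho$. For large $C_0$, the deviation (16) is smaller than the initial margin $1$. Hence column $i$ violates (A) w.p. at most $e^{-L}$.

*Condition (B).* Let $w_j=2|Z_{ij}|+\kappa|G_{ij}|$. Then $w_j\le1/5$ and $\sum_jw_j^2\le9\vartheta$. The jump $\Delta'_{ij}=(\alpha_jZ_{ij}z_j,\kappa\Delta_{ij})$ of $v_i$ has $\ell_4$ norm at most $w_j\|v_j\|_4$. By Hölder's inequality, $\|v_i\|_4^4$ increases by at most
$$\xi_j=4\langle v_i^3,\Delta'_{ij}\rangle+7Tw_j^2,$$
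where the cube is taken entrywise. The drift is at most $-4\kappa^4\|g_i\|_4^4+63T\dot\phi\le\dot T$.

The inner product is a combination, with bounded coefficients, of terms $a_j(Ab^3)_j$, where $a,b\in\{z_i,g_i\}$ and $A\in\{Z,G\}$. Hölder's inequality gives $\|Ab^3\|_\infty\lesssim\varrho^4$, and (C) gives $\|Ab^3\|\lesssim\varrho^3$. Thus
$$\sum_ja_j^2(Ab^3)_j^2\le\|a\|_4^2\,\|Ab^3\|_\infty\|Ab^3\|\lesssim\varrho^9.$$
Also $\sum_jT^2w_j^4\lesssim\varrho^{12}$, so we may take $v\lesssim\varrho^{9/2}$. For large $C_0$, the deviation (16) is smaller than the margin $\varrho^4/2$. Hence column $i$ violates (B) w.p. at most $e^{-L}$.

*Condition (C).* Let $p$ be the even integer in $[L+1,L+3)$. For fixed $j$, the numbers $\mu_l=z_j^T|Z|^lz_j$ form a log-convex sequence. By (14), $\mu_0\le\vartheta$ and $\mu_1\le\|z_j\|\|Z^2e_j\|\le2\vartheta/\kappa$.

Expand $\operatorname{tr}(Z+\alpha_jz_jz_j^T)^p$ into words, and let $l$ count the factors $z_jz_j^T$ in a word. Words with odd $l$ have mean zero. By log-convexity, a word with $l\ge2$ contributes at most $\mu_0^{l-1}\mu_{p-l}$. For $l=2$, all but the $p$ words with cyclically adjacent factors contribute at most $\mu_1\mu_{p-3}$. Summing $\mu_l$ over $j$ gives $\operatorname{tr}|Z|^{l+2}$. So the drift of $\operatorname{tr}Z^p$ is at most $\dot\phi\operatorname{tr}H(|Z|)$, where
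$$H(x)=px^p+p^2\kappa^{-1}x^{p-1}+\sum_{l=4}^p\binom plx^{p-l+2}.$$
This function is increasing, and $H(x)\le3px^p$ for $x\ge\Gamma^{10}$. Therefore $e^{-3p\phi}(\operatorname{tr}Z^p+n\Gamma^{10p})$ is a supermartingale, with initial value at most $2n\Gamma^{10p}$. So w.p. at least $1-e^{-L}$, at all times,
$$\|Z\|\le(2ne^L)^{1/p}\Gamma^{13}\le e^2\Gamma^{13}<\Gamma^{14}.$$

*Conclusion.* All rates are at least one. The probability that the process is never frozen and a given index survives until time $L$ is thus at most $e^{-L}$. Hence, w.p. at least $1-(3n+1)e^{-L}$, all indices are eliminated under (14). This proves (13) for the final value of $N$.

The stopped process $N$ is a bounded, positive definite martingale, so $\mathbb EN=N_0$. Finally, fix $x$ and let $y=(x^TNu_i)_{i\in J}$. Eliminating $j$ adds $\alpha_jy_j^2$ to $x^TNx$, and so adds $y_j^4$ to its quadratic variation $\mathcal Q$. It also deletes $y_j$ and adds $\alpha_jy_jZ_{ij}$ to every other $y_i$. The drift of $\mathcal Q+\|y\|_4^4$ is therefore
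$$\sum_j\rho_j\sum_{i\ne j}\big(6y_i^2y_j^2Z_{ij}^2+y_j^4Z_{ij}^4\big)\le7\dot\phi\,\|y\|_4^4.$$
Grönwall's inequality gives (12). ∎

## 5. Exact size in high dimensions

In this section $n\to\infty$ and $d/n\to\chi>0$, with $m$, $q$ and $\sigma$ fixed. Assumptions 1 and 2 hold, and all noises have the same fixed variance $\sigma_0^2>0$. The regressors, $\lambda$ and $\theta^*$ may depend on $n$. Put
$$B=\lambda\tilde R^{-1},\qquad\zeta=\lambda\tilde R^{-1/2}\theta^*.$$
Since $r$ is one of finitely many identically distributed values $\gamma_i^*$, it suffices to prove the results for a single $\gamma^*$.

### 5.1 A lower bound for all regressors

**Theorem 5.** *Suppose that $\beta\to0$ and $\|\zeta\|^2=o(d)$. If $\chi<1/2$, then for every sequence of regressors,*
$$\frac{nr}d\ge\sigma_0^2\left(1-\sqrt{\frac\chi{1-\chi}}\right)^{-2}-o_{\mathbb P}(1).$$
*If $\chi\ge1/2$, then $r\to\infty$ in probability.*

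We have $\|\zeta\|^2\le\beta\lambda\ell^2$, and for Gaussian noise we may take $\sigma=\sigma_0$. In that case (5) holds with asymptotic equality, and the regressors covered by (5) are asymptotically optimal inputs for the algorithm.

**Proof.** It suffices to argue along subsequences on which the expected spectral distribution of $\tilde K$ converges. Its limit $\mu$ is a symmetric probability measure on $[-1,1]$.

*Step 1.* We show that if $\operatorname{supp}\mu\subset(-s,s)$ for some $s<1$, then $\chi<1/2$ and
$$\int f_s\,d\mu\ge(1-\omega)^{-2},\qquad\omega=\sqrt{\chi/(1-\chi)}.\tag{17}$$

Let $\psi$ be positive and continuous on $[-1,1]$, and equal to $1/(s-x)$ on $\operatorname{supp}\mu$. Choose $t\in[n]$ uniformly. Let $\tilde K^\pm$ be $\tilde K$ with $\alpha_t$ set to $\pm1$, and put $x_\pm=u_t^T\psi(\tilde K^\pm)u_t$.

If $\psi$ is replaced by $\psi_\epsilon(x)=1/(s+\mathrm i\epsilon-x)$, the resolvent identity gives $x_+-x_-=2x_+x_-$ exactly. The mean square change in $x_\pm$ under this replacement is at most
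$$\frac2n\,\mathbb E\operatorname{tr}|\psi-\psi_\epsilon|^2(\tilde K)\to2\chi\int|\psi-\psi_\epsilon|^2d\mu=O(\epsilon^2).$$
The $x_\pm$ are bounded, so letting $\epsilon\to0$ shows that $\mathbb E|x_+-x_--2x_+x_-|\to0$.

Put $y=\int x/(s-x)\,d\mu$. Averaging over $t$ gives
$$\mathbb E\frac{x_++x_-}2=\frac1n\mathbb E\operatorname{tr}\psi(\tilde K)\to\frac{\chi(1+y)}s,\qquad\mathbb E\frac{x_+-x_-}2=\frac1n\mathbb E\operatorname{tr}\tilde K\psi(\tilde K)\to\chi y.$$
Thus $z=x_+x_-\ge0$ has mean tending to $\chi y$, and
$$\frac{x_++x_-}2=\sqrt{z+\Big(\frac{x_+-x_-}2\Big)^2}=\sqrt{z(1+z)}+o_{L^1}(1).$$
The Cauchy–Schwarz inequality yields $y>0$ and $s^2\ge\chi(1+y)^2/(y+\chi y^2)$. Since $s<1$, this forces $(1-2\chi)y>\chi$, so $\chi<1/2$. By the symmetry of $\mu$,
$$\int f_s\,d\mu=\frac{s^2}{1-s^2}+1+y\ge\frac{\chi(1+y)^2}{(1-2\chi)y-\chi}+1+y=\Big(\frac1{1+y}-\frac{\omega^2}y\Big)^{-1}.$$
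Cauchy–Schwarz also gives $1/(1+y)\le(1-\omega)^2+\omega^2/y$, which proves (17).

*Step 2.* By (8) and Lemma 2(b), the spectral distribution of $K$ tends to $\mu$ in probability. We need only consider $\|K\|<1$, since otherwise $\gamma^*=\infty$.

If a continuous $\psi$ vanishes near $-1$, then $C\psi(K)C$ is uniformly bounded. Lemma 2(c) then shows that, given the signs, $\eta^T\psi(K)\eta$ has mean $\sigma_0^2\operatorname{tr}\psi(K)+o(d)$. Its conditional variance is $O(d)$, because the noises have bounded fourth moments. Along a further subsequence we therefore have, almost surely and for all such $\psi$,
$$\frac{\eta^T\psi(K)\eta}{\sigma_0^2d}\to\int\psi\,d\mu.$$

Fix such an outcome, and suppose that $n\gamma^*/(\sigma_0^2d)$ has a finite limit point $A$. Along a subsequence, choose near-minimizers $s_n\to s_\infty$ in (6). Since $\mu([0,1])\ge1/2$, we have $\liminf\|\eta\|^2/d>0$, so $s_\infty<1$. By $\|K\|<s_n$ and symmetry, $\operatorname{supp}\mu\subset[-s_\infty,s_\infty]$.

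The function $s^2/(s^2-x^2)$ is nonincreasing in $s>|x|$. Hence, for every $s\in(s_\infty,1)$,
$$A\ge\int f_s\,d\mu-\frac{s^2}{1-s^2}+\frac{s_\infty^2}{1-s_\infty^2}.$$
Step 1 gives $\chi<1/2$, and letting $s\downarrow s_\infty$ gives $A\ge(1-\omega)^{-2}$. ∎

### 5.2 The exact effect of regularization

Let $\Pi$ range over the spectral projectors of $\tilde\Phi\tilde\Phi^T$ for the intervals $(x,\infty)$ with $x\ge0$. Let $\nu_*$ be the largest modulus of an entry of any matrix $\Pi-(\operatorname{tr}\Pi/n)I$. Let $\beta_j$ be the eigenvalues of $B$, and $\zeta_j$ the coordinates of $\zeta$ in a corresponding orthonormal eigenbasis.

**Assumption 4.** We have $\chi<1/2$, $\nu_*^c\ln n\to0$ and $\max_\Pi\|\Pi U\zeta\|_\infty=o(\sqrt d)$. Moreover, $\beta\to\beta_\infty<\infty$, and the measures $d^{-1}\sum_j\delta_{\beta_j}$ and $d^{-1}\sum_j\zeta_j^2\delta_{\beta_j}$ converge weakly to finite measures $\pi$ and $\pi^*$.

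For $0<s<1$ and $0<a<s-(1-s)\beta_\infty$, define
$$\Psi_\pm(s,a)=\left(\chi\int\frac{d\pi(x)}{s-a+(s\mp1)x}\right)^{-1}+a-\frac1a.$$
These functions are concave in $a$, because a harmonic mean of positive affine functions is concave. They tend to $-\infty$ as $a\downarrow0$, and they satisfy $\Psi_-\ge\Psi_+$ and $\partial_s\Psi_\pm\ge1$.

Let $s_0$ be the infimum of those $s$ for which $\Psi_+(s,a)>0$ for some $a$. Taking $a=\sqrt{\chi/(1-\chi)}$ shows that
$$s_0\le\frac{2\sqrt{\chi(1-\chi)}+\beta_\infty}{1+\beta_\infty}<1.$$
For $s>s_0$, let $a_\pm(s)$ be the smallest root of $\Psi_\pm(s,\cdot)$. By concavity, $\partial_a\Psi_\pm>0$ at this root.

**Theorem 6.** *Under Assumption 4, $nr/d$ converges in probability to $\inf_{s_0<s<1}F(s)$, where $d\Omega(x)=d\pi^*(x)-\sigma_0^2x\,d\pi(x)$ and*
$$F(s)=\frac{s^2}{1-s^2}\Big(\sigma_0^2-\int\frac{d\Omega(x)}{1+x}\Big)+\frac s2\sum_\pm\int\frac{\sigma_0^2(1+x)\,d\pi(x)+\frac{1\mp s}{1\pm s}\,d\Omega(x)}{s-a_\pm(s)+(s\mp1)x}.$$

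Thus the limiting value of the semidefinite program is found by solving two scalar equations and minimizing over one variable. For $\beta_\infty=0$ and $\pi^*=0$, it equals the constant in Theorem 5.

**Proof.** We have $K=(I+B)^{-1/2}(\tilde K+B)(I+B)^{-1/2}$. Hence
$$(sI\mp K)^{-1}=(I+B)^{1/2}\mathcal T_\pm(I+B)^{1/2},\qquad\mathcal T_\pm=\big(sI+(s\mp1)B\mp\tilde K\big)^{-1}.$$

*Step 1: the resolvents.* Fix $s\in(s_0,1)$ and a sign. Put
$$a=a_\pm(s),\qquad M=\big((s-a)I+(s\mp1)B\big)^{-1},\qquad N_0=(1-a^2)M.$$
Both $M$ and $M^2$ are bounded monotone functions of $\tilde R$. By summation by parts, $UMU^T$ and $UM^2U^T$ are combinations of the projectors $\Pi$ whose coefficients have bounded absolute sum.

It follows that, in Lemma 4, the off-diagonal entries of $X$ and $Z_0^2$ are $O(\nu_*)$. The equation $\Psi_\pm=0$ means $\operatorname{tr}M/n\to a/(1-a^2)$. So, uniformly in $t$,
$$X_{tt}\to a<1,\qquad(Z_0^2)_{tt}=a^2\Big(\frac{n\operatorname{tr}M^2}{(\operatorname{tr}M)^2}-1\Big)+o(1)\to1-a^2\partial_a\Psi_\pm<1.$$
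Apply Lemma 4 to the signs $\pm\alpha_t$, with $L=2\ln n$ and with $\epsilon\to0$ sufficiently slowly. By (13),
$$(1-a^2)N^{-1}=sI+(s\mp1)B\mp\tilde K+o_{\mathbb P}(1)$$
in operator norm. Since $N\succ0$ and $s>s_0$ was arbitrary, $\|K\|\le s_0+o_{\mathbb P}(1)$. Consequently $\mathcal T_\pm$ is bounded w.p. tending to one, and $\mathcal T_\pm=N/(1-a^2)+o_{\mathbb P}(1)$.

Let $x$ be a uniform unit vector in an eigenspace of $\tilde R$ of dimension $d'$. The projector onto the image of this eigenspace under $U$ has diagonal entries at most $d'/n+2\nu_*$. Therefore $\mathbb E\|Ux\|_4^4\le3(1/n+2\nu_*)$. Assumption 4 also gives $\|UM\zeta\|_4^4=o(d^2)$. Applying (12), and averaging over $x$ in each eigenspace to obtain traces, we get
$$\operatorname{tr}B^l(\mathcal T_\pm-M)=o_{\mathbb P}(d)\ \ (l=0,1),\qquad\zeta^T(\mathcal T_\pm-M)\zeta=o_{\mathbb P}(d).\tag{18}$$
Likewise, $x^T(\mathcal T_+-M)x=o_{\mathbb P}(1)$ for some unit vector $x$ with $Bx=\beta x$.

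*Step 2: $\|K\|\to s_0$ in probability.* Suppose that, along a subsequence, $\|K\|\le s_0-\epsilon_0$ with probability bounded away from zero. On this event, $\mathcal T_+$ is bounded and Lipschitz in $s\in[s_0,1]$, with constants independent of $n$.

Pass to the limit in $x^T\mathcal T_+x$ and in $\operatorname{tr}\mathcal T_+/n$. The first limit shows that $s-a_+(s)-(1-s)\beta_\infty$ stays bounded away from zero. The second shows that $a_+$ is Lipschitz on $(s_0,1)$. Also $a_+/(1-a_+^2)\ge\chi$. Hence, as $s\downarrow s_0$, the point $(s,a_+(s))$ tends to an interior point $(s_0,a_0)$ of the domain of $\Psi_+$.

Differentiating $\Psi_+(s,a_+(s))=0$ and using $\partial_s\Psi_+\ge1$ gives $\partial_a\Psi_+(s_0,a_0)>0$. Then $\Psi_+$ is positive at a nearby point with $s<s_0$, which contradicts the definition of $s_0$.

*Step 3: the radius.* Let $\hat F(s)=\eta^Tf_s(K)\eta$ and $\Xi=\zeta\zeta^T-\sigma_0^2B$. Lemma 2(c) and the identity
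$$\frac{1-x}{1+x}f_s(x)=-\frac{s^2}{1-s^2}+\frac s2\sum_\pm\frac{1\mp s}{1\pm s}\,\frac1{s\mp x}$$
show that the mean of $\hat F(s)$, given the signs, is
$$\frac{s^2}{1-s^2}\big(\sigma_0^2d-\operatorname{tr}\Xi(I+B)^{-1}\big)+\frac s2\sum_\pm\operatorname{tr}\Big[\Big(\sigma_0^2(I+B)+\frac{1\mp s}{1\pm s}\,\Xi\Big)\mathcal T_\pm\Big].$$
Its conditional variance is $O_{\mathbb P}(d)$. By (18), $\hat F(s)/d\to F(s)$ in probability for each $s\in(s_0,1)$. Together with (6), this gives the upper bound.

For the lower bound, fix $s_1\in(\sqrt{s_0},1)$. Since $f_s(x)$ increases in $s$ when $s^2\ge|x|$, the infimum in (6) may be restricted to $s\le s_1$, w.p. tending to one. Moreover, $(1-s^2)\hat F(s)$ is nonincreasing, so
$$\hat F(s)\ge\frac{1-s'^2}{1-s^2}\,\hat F(s')\qquad(\|K\|<s\le s').$$
Take a finite grid in $(s_0,s_1]$ with mesh $\epsilon$ that contains $s_1$. By Step 2, w.p. tending to one, every $s\in(\|K\|,s_1]$ lies within $2\epsilon$ below a grid point $s'$. Convergence at the grid points, followed by $\epsilon\to0$, completes the proof. ∎

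## 6. Examples

The examples are analytical. In the first two, $d/n\to\chi\in(0,1/2)$.

*FIR systems with a pseudo-random binary input.* Let $\varphi_t=(x_{t-1},\dots,x_{t-d})^T$, where $x_t\in\{\pm1\}$ is a maximum-length sequence of period $n$. Then $\tilde R=(n+1)I-\mathbf 1\mathbf 1^T$, and
$$P_{st}=\frac1{n+1}\left(\varphi_s^T\varphi_t+\frac{(\mathbf 1^T\varphi_s)(\mathbf 1^T\varphi_t)}{n+1-d}\right).$$
The discrete Fourier coefficients of the input have modulus at most $\sqrt{n+1}$, so sums of at most $n$ consecutive terms are $O(\sqrt n\ln n)$. The product of two distinct shifts of the input is, up to sign, another shift. Hence $h=d/n+o(1)$ and $\nu=O(\ln n/\sqrt n)$. So (5) holds whenever $\lambda=o(n)$ and $\lambda\ell=o(n)$.

*Gaussian regressors.* Let the $\varphi_t$ be independent, centered and Gaussian, with any common positive definite covariance, and independent of the noise. Given $\tilde R$, the matrix $U$ is uniformly distributed. Concentration on the sphere shows that $h-d/n$, $\nu$ and $\nu_*$ are $O(\sqrt{\ln n/n})$, and that $\max_\Pi\|\Pi U\zeta\|_\infty=O(\|\zeta\|\sqrt{\ln n/n})$, w.p. tending to one. Conditionally on the regressors, Theorem 1(ii) applies. So does Theorem 6, whenever the limits in Assumption 4 exist.

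The earlier theorem applies to neither example for large $d$. Even with the exact limit of $\|K\|$, its factor $(1+\|K\|)/(1-\|K\|)$ would overestimate the size. For negligible regularization, the two limits compare as follows.

| $n/d$ | 3 | 5 | 10 | 101 |
|---|---|---|---|---|
| limit of $nr/(\sigma_0^2d)$ | 11.66 | 4 | 2.25 | 1.23 |
| limit of $(1+\lVert K\rVert)/(1-\lVert K\rVert)$ | 33.97 | 9 | 4 | 1.49 |

*Repeated regressors.* Some condition on $\nu$ is necessary in Theorem 1(ii). Repeat each coordinate vector $j\ge2$ times, so that $h=\nu=1/j$. If all $j$ signs attached to one vector equal $+1$, then $\|K\|=1$. For fixed $m$ and $2^j=o(d)$, we therefore have $r=\infty$ w.p. tending to one.

## 7. Conclusion

We sharpened the PAC bound for RR-SPS ellipsoids and extended it to sample sizes proportional to the number of parameters. Under light regularization, the smallest inflation factor over all inputs is asymptotically $(1-\sqrt{d/(n-d)})^{-2}$, and standard inputs attain it. Under stronger regularization, Theorem 6 gives the exact limit.

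Two questions remain open. We have not found the best exponent $c$, which governs when Theorem 1(ii) becomes numerically useful. We also do not know which inputs minimize the radius when the regularization is not negligible.
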